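# Latent-Class Effects without the Exclusion Restriction: Moving Zeros and Nearly Parametric Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on a calibrated probability vector recovers the effects $\tau$ of unobserved classes when the features behind the score have no direct channel to the outcome. We remove this exclusion restriction. The outcome is the sum of a class component and a direct channel, which are conditionally independent and both nonparametric. The law of the channel may depend on the features in any measurable way. For light-tailed outcomes and a continuously distributed score, the identified set is always countable. It equals $\{0,\tau\}$ unless the channel mimics a class effect, and among non-mimicking channels $\tau$ is point-identified. Mimicry is non-generic, and it is impossible for location–scale and infinitely divisible channels. A nonzero $\tau$ is then estimable at the rate $n^{-1/2+\eta}$ for every $\eta>0$, with no smoothness conditions and no class labels, although no regular root-$n$ estimator exists in general. For infinitely divisible channels conditional calibration can be dropped as well: a hard label with a known nonsingular confusion table suffices for identification.

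**MSC2020 subject classifications:** Primary 62G20, 62G05; secondary 30D35, 62P25.

## 1 Introduction

Disparity audits often compare groups that the data do not record. In place of the class $G$, the analyst holds a probability vector $p$ computed from other features. Kurbucz (2026a,b) shows that a partially linear regression of the outcome $Y$ on $p$ recovers the class effects $\tau$ under three conditions. The score must be calibrated given the controls $X$, it must be excluded from the structural mean, and $\mathbb E[\operatorname{Cov}(p\mid X)]$ must be nonsingular.

The last two conditions work against each other. Features that predict the class often affect the outcome too, and the diagnostics in two of the three audits of Kurbucz (2026a) point to such a direct channel. Controlling for all the features restores exclusion, but it leaves the score with no residual variation. This paper asks whether a class effect can be told apart from an unrestricted direct channel when no class is ever observed.

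Conditional means cannot do this. With $W=(p,X)$ and $\mu$ unrestricted, $\mathbb E[Y\mid W]=\mu(W)+\tau^\top p$ says nothing about $\tau$. We therefore impose additivity on distributions. Let $Y=\xi+U$, where the law of $\xi$ depends on the class, the law of $U$ depends on $W$, and the two are conditionally independent. The conditional moment generating function then factors as
$$
\mathbb E[e^{zY}\mid W]=\phi(z,W)\sum_{k=0}^K p_kM_k(z),\qquad z\in\mathbb C, \tag{1}
$$
with $\phi$ the transform of $U$ and $M_k$ that of $\xi$ in class $k$. The unknown $\phi$ is as rich an object as the left side. It cannot, however, cancel the complex zeros of the second factor, and these zeros move with $p$ in a rigid way.

Our first result is that the moving zeros identify the effect (Theorem 2). Whatever the channel, only countably many effect vectors fit the data. Zero is always among them, since all of $Y$ can be attributed to the channel. Unless the true channel itself carries the moving zeros of some class effect, the only other one is $\tau$. The zero explanation requires exactly that coincidence, and ruling the coincidence out gives point identification.

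The second result is quantitative. Away from zero, the map from the law of the observables to $\tau$ is Hölder continuous of every order below one (Theorem 5). A minimum-distance estimator therefore satisfies
$$
\|\hat\tau-\tau\|=O_P(n^{-1/2+\eta})\quad\text{for every }\eta>0, \tag{2}
$$
whatever the dimension of $W$ and however rough the channel (Theorem 6). The accompanying confidence set is valid in finite samples.

The remaining results mark the limits of the argument and extend it to miscalibrated scores. Laplace tails are already too heavy for Theorem 2 (Proposition 4), and the loss $\eta$ cannot be removed by a regular estimator (Proposition 7). If the channel is infinitely divisible, $\tau$ is identified even when the class probabilities are unknown and the classifier supplies only a hard label with a known confusion table (Theorem 8).

The literature on proxies and ecological inference has two polar models. In the first, the proxy is irrelevant given the class (Goodman, 1953; McCartan et al., 2025; McCartan and Kuriwaki, 2025). In the second, the class is irrelevant given the proxy. This is the neighborhood model of Freedman et al. (1991), and it justifies the weighted estimator of Chen et al. (2019). Between the poles, existing work mainly gives bounds (Jiang et al., 2020; Kallus et al., 2022; Elzayn et al., 2025). Our $\xi$ follows the first model and our $U$ the second. To our knowledge, no earlier result separates the two with both left nonparametric.

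Identification results for mixtures use other restrictions. Henry et al. (2014) exclude the covariate from the components. Kitamura and Laage (2018) dispense with exclusion by using errors independent of a covariate and non-parallel regression functions. Here the class regressions are parallel and the errors depend on every covariate. Location mixtures are identified through symmetry (Bordes et al., 2006; Hunter et al., 2007; Butucea et al., 2017) or a Pólya frequency shape (Balabdaoui and Butucea, 2014). Our components need not be translates of one another.

Several of the tools are borrowed. Lane and Bates (1987) separate convolution factors by their complex zero sets, and Gassiat et al. (2022) use entire transforms to deconvolve multivariate signals from unknown noise. Our moment restrictions are an instance of functional differencing (Bonhomme, 2012). The confidence set follows the neighborhood construction of Donoho (1988), and the stability proof uses polynomial extrapolation in the spirit of Demanet and Townsend (2019). The determinant argument for Theorem 8 is adapted from Fujimoto (1975).

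Section 2 states the model, Section 3 treats identification, and Section 4 treats inference. Section 5 turns to hard labels and Section 6 to scope. All proofs are in the supplement that follows the references.

## 2 Model and Assumptions

The data are i.i.d. copies of $(Y,W)$, where $W=(p,X)$ and $X\in\mathbb R^d$. The latent class is $G\in\{0,\dots,K\}$, with $0$ as the reference. The score $p=(p_1,\dots,p_K)$ lies in the simplex $\Delta_K$, and $p_0=1-\sum_{k\ge1}p_k$. The vector $X$ may contain every feature used by the classifier. Throughout, $\|\cdot\|$ is the maximum norm.

**Assumption 1** (Additive direct channel). $Y=\xi+U$, and given $(G,W)$ the variables $\xi$ and $U$ are independent, with laws $H_G$ and $F_W$.

**Assumption 2** (Conditional calibration). $\mathbb P(G=k\mid W)=p_k$ for all $k$.

**Assumption 3** (Continuous score). $p$ has a Lebesgue density on $\Delta_K$.

**Assumption 4** (Light tails). $\mathbb E\,e^{\lambda|Y|}<\infty$ for every $\lambda>0$.

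We call $H=(H_0,\dots,H_K)$ the *class system* and the kernel $F$ the *channel*. The effect vector $\tau=\tau(H)$ has entries $\tau_k=\int x\,dH_k-\int x\,dH_0$. With $g_k=\mathbf 1\{G=k\}$,
$$
\mathbb E[Y\mid G,W]=\mu(W)+\tau^\top g,
$$
where $\mu$ may depend freely on the score.

Assumption 1 lets the class and the features each alter the whole shape of the outcome distribution, but it rules out interactions between them. It is not nested with the structural mean of Kurbucz (2026a): it drops exclusion and strengthens additivity. Assumption 3 concerns the marginal law of $p$. It allows $p$ to be a function of $X$, and its support may be arbitrarily small. Assumption 4 covers bounded outcomes as well as Gaussian and Poisson tails.

### The observable factorization

Write
$$
M_k(z)=\int e^{zx}dH_k(x),\qquad \phi(z,w)=\int e^{zu}dF_w(u),\qquad L_H(z,p)=\sum_{k=0}^Kp_kM_k(z),
$$
and $Q(z,W)=\mathbb E[e^{zY}\mid W]$. For real $z$, Assumptions 1 and 2 give $Q=\phi L_H$ as an identity in $(0,\infty]$. Almost surely all $p_k$ are positive and $Q$ is finite. Hence each $M_k$ and almost every $\phi(\cdot,W)$ is entire, and (1) holds on $\mathbb C$.

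The same reasoning applies to any pair $(\tilde H,\tilde F)$ that is *compatible* with the data, meaning that it generates the same law of $(Y,W)$ under Assumptions 1 and 2. Except in Proposition 4, class systems are therefore taken to have entire transforms. The identified set $\mathcal T$ consists of the vectors $\tau(\tilde H)$ of all compatible pairs.

If $L_H(\zeta(p),p)=0$, then
$$
\mathbb E\big[e^{\zeta(p)Y}\mid W\big]=0. \tag{3}
$$
The channel does not appear in this restriction. For two classes that differ by a pure shift $\tau\neq0$, one such zero is $\zeta(p)=\{\log(p_0/p_1)+i\pi\}/\tau$.

## 3 Identification and the Geometry of Zeros

### 3.1 Moving zeros

Noise common to all classes can be assigned to either $\xi$ or $U$. We therefore write $H\sim\tilde H$ when $M_k/M_0=\tilde M_k/\tilde M_0$ for every $k$. Differentiating at the origin shows that equivalent systems have the same effect vector.

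**Definition 1.** A point $z\in\mathbb C$ is a *moving zero* of $H$ at $p$ if it is a simple zero of $L_H(\cdot,p)$ and $M_0(z)\ne0$. A function $\Phi(z,w)$ *carries* $H$ if, almost surely, $\Phi(\cdot,W)$ vanishes at every moving zero of $H$ at $p$. A channel is *mimicking* if its transform $\phi$ carries some system with a nonzero effect vector.

Mimicry is a property of the channel and the law of $W$. It does not involve the true class system.

**Lemma 1** (Rigidity). *Let $\tau(H)\neq0$. Fix a system $\tilde H\not\sim H$ and a countable family of lines through the origin of $\mathbb C$. For Lebesgue-almost every $p$:*

*(a) $H$ has a moving zero at $p$;*

*(b) no moving zero of $H$ at $p$ is a zero of $L_{\tilde H}(\cdot,p)$;*

*(c) no moving zero of $H$ at $p$ lies on one of the lines.*

By part (b), a single zero followed over a set of scores of positive measure determines the whole system up to equivalence.

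### 3.2 The identified set

**Theorem 2** (Identification without exclusion). *Let Assumptions 1–4 hold.*

*(a) For every channel, $\mathcal T$ is at most countable and contains $0$ and $\tau$.*

*(b) If the true channel is non-mimicking, then $\mathcal T=\{0,\tau\}$. Moreover, every compatible pair with a nonzero effect vector generates the true joint law of $(Y,G,W)$.*

*(c) If $\tau\ne0$, every compatible pair with a zero effect vector has a mimicking channel.*

*Consequently $\tau$ is point-identified in the model with non-mimicking channels.*

Part (b) places no restriction on the channels of rival explanations. When $\tau\neq0$ it recovers the joint law of outcome and class, so marginal and quantile disparities are recovered too.

Some condition on the true channel is needed. Suppose $U$ is drawn from $\tilde H_{G'}$, where $G'$ is a second, independent class drawn with the same probabilities $p$. Then $Q=L_HL_{\tilde H}$, and both $\tau(H)$ and $\tau(\tilde H)$ fit the data. The next result shows how special such channels are.

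**Proposition 3** (Non-mimicking channels). *Let Assumptions 1–4 hold.*

*(a) The channel is non-mimicking if, for $W$ in some set of positive probability, either (i) $F_W$ is infinitely divisible, or (ii) $F_W$ is the law of $a(W)+\sigma(W)\varepsilon$ for measurable functions $a,\sigma$ and a variable $\varepsilon$ with one fixed law.*

*(b) The channel is non-mimicking if $F_W$ depends only on $X$ and $p$ has a conditional density given $X$.*

*(c) Take any channel and any set $A$ with $0<\mathbb P(W\in A)<1$, and multiply $U$ by $c$ on $\{W\in A\}$. The resulting channel is non-mimicking for all but countably many $c>0$.*

Part (a) gives point identification with no exceptional cases in two large models. In the location–scale model, the functions $a$ and $\sigma$, the law of $\varepsilon$, and all the $H_k$ are unknown. Part (b) covers the case in which exclusion happens to hold. Part (c) is the sense in which mimicry is non-generic.

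### 3.3 The role of the tails

**Proposition 4** (Exponential tails are not enough). *Let Assumptions 1–3 hold with $p_0\ge3/4$ almost surely, and let every $F_w$ be the standard Laplace law. Then $\mathcal T\supseteq[-\log3,\log3]^K$.*

Thus Assumption 4 cannot be weakened to the existence of some exponential moment.

## 4 Estimation and Inference

### 4.1 Stability

A *structure* $S=(H,F,P_W)$ determines a law $P_S$ of $(Y,W)$ through Assumptions 1 and 2. Fix a finite function $b$, and let $\mathcal S$ contain the structures that satisfy
$$
\max_k\int e^{\lambda|x|}dH_k(x)\le b(\lambda),\qquad \mathbb E\,e^{\lambda|U|}\le b(\lambda)\qquad(\lambda\ge0). \tag{4}
$$
By the *finite case* we mean that $\mathcal S$ is further restricted so that the $H_k$ live on a fixed finite set and $|U|$ is bounded by a fixed constant. Bounded counts are the main example. Define
$$
\rho(P,\tilde P)=\sup_A|P(A)-\tilde P(A)|,
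$$
where $A$ ranges over boxes, that is, products of intervals in $\mathbb R^{1+K+d}$.

Say that structures converge if the $H_k$ converge weakly, $P_W$ converges in total variation, and $F_w$ converges weakly for almost every $w$ under the limiting $P_W$. Call $\mathcal K\subset\mathcal S$ *admissible* if it is sequentially compact and each member satisfies Assumption 3 and has a non-mimicking channel.

Any single such structure forms an admissible class, however rough it is. A larger example is the class of all structures in $\mathcal S$ with Gaussian channels whose mean and standard deviation functions lie in a set compact for uniform convergence, and whose $P_W$ lies in a total-variation compact set of laws satisfying Assumption 3.

**Theorem 5** (Nearly Lipschitz stability). *Let $\mathcal K$ be admissible, $\kappa>0$ and $\eta\in(0,1)$. There is a constant $C$ such that*
$$
\|\tau(\tilde S)-\tau(S)\|\le C\,\rho(P_S,P_{\tilde S})^{1-\eta} \tag{5}
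$$
*for all $S\in\mathcal K$ and all $\tilde S\in\mathcal S$ with $\|\tau(\tilde S)\|\ge\kappa$. In the finite case (5) holds with $\eta=0$.*

The rival $\tilde S$ may be mimicking and may have a discrete score. The proof evaluates the rival's restriction (3) under the true law. This shows that the two class systems nearly agree along arcs in $\mathbb C$. The agreement is then extrapolated to the origin, which costs an arbitrarily small power because the transforms are entire.

### 4.2 A confidence set and an estimator

Let $\mathbb P_n$ be the empirical law of the data, and set
$$
e_n^2=\frac{32}{n}\Big\{2(1+K+d)\log(n+1)+\log\frac8\alpha\Big\}.
$$
For a class $\mathcal M\subset\mathcal S$, define
$$
\mathcal C_n(\mathcal M)=\{\tau(\tilde S):\tilde S\in\mathcal M,\ \rho(\mathbb P_n,P_{\tilde S})\le e_n\}.
$$

A point estimator has to avoid the zero explanation. Let $\hat\kappa=\frac12\sup\{\|v\|:v\in\mathcal C_n(\mathcal S)\}$. Let $\hat S$ minimize $\rho(\mathbb P_n,P_{\tilde S})$, to within $1/n$, over all $\tilde S\in\mathcal S$ with $\|\tau(\tilde S)\|\ge\hat\kappa$. Put $\hat\tau=\tau(\hat S)$, or $\hat\tau=0$ if $\mathcal C_n(\mathcal S)$ is empty. Convergence statements are in outer probability where measurability is at issue.

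**Theorem 6** (Coverage and rate). *Let the data be drawn from $P_S$, with $S\in\mathcal S$, and let $\eta\in(0,1)$.*

*(a) If $S\in\mathcal M$, then $\mathcal C_n(\mathcal M)$ contains $\tau$ with probability at least $1-\alpha$, for every $n$.*

*(b) If $S$ belongs to an admissible $\mathcal K$ and $\|\tau\|\ge\kappa>0$, then with probability at least $1-\alpha$ the set $\mathcal C_n(\mathcal K)$ contains $\tau$ and has diameter at most $Ce_n^{1-\eta}$. The constant does not depend on $S$ or $n$.*

*(c) If $S$ satisfies Assumption 3 and its channel is non-mimicking, then $\hat\tau\to\tau$ in probability. If also $\tau\ne0$, then (2) holds, and in the finite case $\|\hat\tau-\tau\|=O_P(n^{-1/2})$.*

The estimator needs the envelope $b$ and nothing else about the channel. It involves no bandwidth and no regression on $W$.

*Remark 1* (Miscalibration). Suppose the true class probabilities are within $\delta$ of the score in total variation. The sampling law is then within $\delta$ of $P_S$ in $\rho$, so (a) and (b) hold with $e_n+\delta$ in place of $e_n$. The cost is of order $\delta^{1-\eta}$ even when $\mathbb E[\operatorname{Cov}(p\mid X)]=0$, a case that the sensitivity bound of Kurbucz (2026a) does not cover.

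### 4.3 Semiparametric information

**Proposition 7** (Zero information). *Let $K=1$, $W=p$, $H_0=N(0,1)$, $H_1=N(\tau,1)$ with $\tau\neq0$, and $F_w=N(0,1)$. Let $p$ have a density supported in a compact subset of $(0,1)$. The Cramér–Rao bounds for $\tau$ over smooth one-dimensional submodels with non-mimicking channels are unbounded.*

An infinite variance bound excludes regular root-$n$ estimators (Chamberlain, 1986). In this design the rate (2) is attained even though the semiparametric information is zero.

## 5 Hard Labels and Unknown Class Probabilities

We now drop Assumptions 2 and 3. The features $W$ are still observed, but the class probabilities $\theta(W)=(\mathbb P(G=k\mid W))_{k=0}^K$ are unknown. The analyst has a bounded summary $h(W)\in\mathbb R^{K+1}$ and knows the matrix
$$
\Pi=\mathbb E[h(W)\bar g^\top],\qquad \bar g=(g_0,\dots,g_K)^\top .
$$
For a one-hot argmax label, $\Pi$ is the table of joint frequencies of predicted and true classes. For a score that is calibrated only in the ordinary sense, $\mathbb E[\bar g\mid h]=h$, it equals $\mathbb E[hh^\top]$.

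**Theorem 8** (Identification without exclusion or conditional calibration). *Consider the model in which Assumptions 1 and 4 hold, $F_W$ is almost surely infinitely divisible, $\theta(W)$ has a density on the simplex, and $\Pi$ is known and nonsingular. In this model $\tau$ is point-identified. If $H_0,\dots,H_K$ are linearly independent, the function $\theta$ is identified too.*

Kurbucz (2026a) shows that regression on a coarsened label distorts $\tau$. In the model of Theorem 8, coarsening nevertheless costs no identification, provided the features are retained. The outcome distribution can even reveal the probabilities that the label discarded.

## 6 Discussion

A class effect and a direct channel are confounded in the conditional mean. They enter the conditional distribution differently, since the first is a mixture with known weights and the second is a convolution factor. The moving zeros record this difference.

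### Scope and limitations

(i) Additivity is a substantive assumption. A binary outcome cannot be a sum of two conditionally independent nondegenerate terms, so the results concern quantitative outcomes.

(ii) The data alone never refute $\tau=0$. Excluding it takes the assumption that the channel is non-mimicking, or a shape restriction from Proposition 3. The rate (2) is pointwise, and Theorem 6(b) is uniform only over admissible classes and away from zero.

(iii) The constant in (5) comes from compactness and can be very large. For a pure shift, the zeros lie at distance at least $\pi/|\tau|$ from the real axis. At that distance, Gaussian noise of variance $\sigma^2$ damps the transform by the factor $\exp\{-\pi^2\sigma^2/(2\tau^2)\}$. When effects are small and exclusion is credible, regression on the score should remain the first choice.

(iv) The estimator solves an infinite-dimensional nonconvex problem. We give no efficient algorithm and no numerical evidence. Theorem 8 is an identification result only, and rates in that model remain open.

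---

# Supplement

Three devices are used repeatedly.

*Coordinates.* On the interior of the simplex put $q_k=p_k/(1-p_0)$ for $k\ge1$, and $t=p_0/(1-p_0)$. The map $p\mapsto(q,t)$ is a diffeomorphism onto the product of an open $(K-1)$-simplex and $(0,\infty)$. When $K=1$ the first factor is a point, to which we give unit mass. Then
$$
L_H(z,p)=(1-p_0)M_0(z)\{R_q(z)+t\},\qquad R_q=\sum_{k\ge1}q_k\frac{M_k}{M_0},\qquad R_q'(0)=q^\top\tau(H). \tag{S.1}
$$

*Cross differences.* For two systems let $\Gamma_k=M_k\tilde M_0-M_0\tilde M_k$ and $\Gamma=(\Gamma_1,\dots,\Gamma_K)$. Then $H\sim\tilde H$ if and only if $\Gamma\equiv0$, and
$$
p^\top\Gamma=\tilde M_0L_H-M_0L_{\tilde H},\qquad \Gamma'(0)=\tau(H)-\tau(\tilde H). \tag{S.2}
$$

*Branches.* Let $z_*$ be a moving zero of $H$ at an interior point $p_*$. Choose a closed disc $\mathcal D$ around $z_*$ that contains no zero of $M_0$ and no other zero of $L_H(\cdot,p_*)$. By Rouché's theorem there is a closed cube $B$ around $p_*$, interior to the simplex, such that $L_H(\cdot,p)$ has exactly one zero in $\mathcal D$ for all $p$ in a complex neighborhood of $B$. This zero is simple and equals
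$$
\zeta(p)=\frac1{2\pi i}\oint_{\partial\mathcal D}z\,\frac{\partial_zL_H(z,p)}{L_H(z,p)}\,dz .
$$
We call $(B,\mathcal D,\zeta)$ a *branch*. The same $B$ and $\mathcal D$ serve for all systems whose transforms are close enough to those of $H$. If the transforms converge locally uniformly, the formula shows that the zeros converge uniformly on $B$, together with all their derivatives. By the Lindelöf property, countably many branches contain all moving zeros of $H$ at interior scores. In particular, the events involving moving zeros below are measurable.

## S1 Proof of Lemma 1 (rigidity)

For almost every $q$ we have $q^\top\tau(H)\neq0$ and $q^\top\Gamma\not\equiv0$. Fix such a $q$. By Fubini's theorem it suffices to show that each claim fails for only countably many $t$. A moving zero $z$ determines $t$ through $t=-R_q(z)$, so a countable set of $z$ accounts for only countably many $t$.

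(a) By (S.1), $R_q$ is a nonconstant meromorphic function. By Picard's theorem it omits at most two values. Its critical points and the zeros of $M_0$ form a countable set. For all but countably many $t$, the equation $R_q(z)=-t$ therefore has a solution outside that set, and this solution is a moving zero.

(b) By (S.2), a common zero of $L_H(\cdot,p)$ and $L_{\tilde H}(\cdot,p)$ is one of the countably many zeros of $q^\top\Gamma$.

(c) On the real axis $L_H$ is positive. Consider a line $\{xe^{i\beta}:x\in\mathbb R\}$ with $\sin\beta\ne0$. At a moving zero $R_q$ is real, and $R_q(\bar z)=\overline{R_q(z)}$. A moving zero $xe^{i\beta}$ therefore satisfies
$$
R_q(xe^{i\beta})-R_q(xe^{-i\beta})=0.
$$
The left side is meromorphic in $x$, with derivative $2i\sin\beta\;q^\top\tau(H)\ne0$ at the origin. It has countably many zeros. ∎

## S2 Proof of Theorem 2 (identification without exclusion)

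**Lemma S1.** *Let Assumption 3 hold and let $\mathbb P(W\in A)>0$. Let $\Phi(z,w)$ be entire in $z$ and measurable in $w$, with $\Phi(0,w)=1$. The systems with nonzero effect that $\Phi$ carries conditionally on $W\in A$ fall into countably many equivalence classes.*

*Proof.* For positive integers $r,m$, let $\mathcal E_H(r,m)$ be the event that $W\in A$, that $\sup_{|z|\le2r}|\Phi(z,W)|\le2^m$, and that $H$ has a moving zero at $p$ of modulus less than $r$. By Lemma 1(a), each system in question satisfies $\mathbb P(\mathcal E_H(r,m))>1/m$ for some $(r,m)$.

Fix $(r,m)$ and take finitely many pairwise inequivalent systems with this property. By Lemma 1(b), their sets of moving zeros are almost surely disjoint. By Jensen's formula, the bound on $\Phi$ allows it at most $m$ zeros in $|z|\le r$. Hence $\sum_H\mathbf 1_{\mathcal E_H(r,m)}\le m$ almost surely. Taking expectations shows that there are at most $m^2$ such systems. ∎

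(a) The pair with every $\tilde H_k=\delta_0$ and $\tilde F_W$ equal to the law of $Y$ given $W$ is compatible, so $0\in\mathcal T$. Clearly $\tau\in\mathcal T$. By (1), $Q$ carries the class system of every compatible pair. Lemma S1 gives countability.

(b) Any compatible pair satisfies
$$
\phi\,L_H=\tilde\phi\,L_{\tilde H}\quad\text{on }\mathbb C,\text{ almost surely.} \tag{S.3}
$$
Suppose $\tau(\tilde H)\ne0$ and $\tilde H\not\sim H$. At a moving zero of $\tilde H$ the right side vanishes. By Lemma 1(b), almost surely $L_H$ vanishes at none of these zeros. So $\phi$ carries $\tilde H$, contrary to assumption.

Thus $\tau(\tilde H)\neq0$ forces $\tilde H\sim H$, and then $\tau(\tilde H)=\tau$. For real $z$ we also have $\mathbb E[e^{zY}\mid G=k,W]=Q\,M_k/L_H$. This depends on $H$ only through its equivalence class. Together with Assumption 2 it determines the law of $(Y,G,W)$.

(c) If $\tau\ne0=\tau(\tilde H)$, then $\tilde H\not\sim H$. The argument in (b), with the two pairs exchanged, shows that $\tilde\phi$ carries $H$. ∎

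## S3 Proof of Proposition 3 (non-mimicking channels)

(a) Suppose $\phi$ carries a system with nonzero effect. By Lemma 1(a) and (c), $\phi(\cdot,W)$ then almost surely has a zero off any preassigned countable family of lines through the origin.

In case (i), the Lévy–Khintchine formula extends to $\mathbb C$ because all exponential moments are finite (Sato, 1999, Theorem 25.17). So $\phi(\cdot,W)$ is an exponential and has no zeros.

In case (ii), there are no zeros where $\sigma(W)=0$. Elsewhere $\phi(z,W)=e^{za(W)}M_\varepsilon(\sigma(W)z)$, with $M_\varepsilon$ the entire transform of $\varepsilon$. Its zeros lie on the countably many lines joining the origin to the zeros of $M_\varepsilon$. Both cases give a contradiction.

(b) Given $X=x$, the zeros of $\phi$ form a fixed countable set. By Lemma 1(a) and (c), a system with nonzero effect has a moving zero outside this set for almost every $p$, and hence with conditional probability one.

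(c) The rescaled channel has transform $\phi(cz,w)$ on $A$ and $\phi(z,w)$ off $A$. Any system it carries is carried by $\phi$ on the complement of $A$. By Lemma S1, those with nonzero effect lie in countably many equivalence classes, and this list does not depend on $c$.

Equivalent systems share $R_q$, so their moving zeros can differ only at zeros of $M_0\tilde M_0$. By Lemma 1(c), they have the same moving zeros for almost every $p$. It is therefore enough to show that one fixed system with nonzero effect is carried for only countably many $c$.

Otherwise it is carried for a bounded infinite sequence of distinct values $c_j$. Choose $w\in A$ outside the corresponding null sets, at which the system has a moving zero $z$. Then $z\ne0$ and $\phi(c_jz,w)=0$ for all $j$. These zeros accumulate, which is impossible for an entire function with $\phi(0,w)=1$. ∎

## S4 Proof of Proposition 4 (exponential tails)

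The density $f$ of $Y$ given $W=w$ is a mixture of translated Laplace densities, so $f(y-x)\le e^{|x|}f(y)$. Fix $v$ with $\|v\|\le\log3$ and define the positive operator
$$
(Vf)(y)=\sum_{k\ge1}\frac{p_k}{p_0}f(y-v_k).
$$
Its norm on $L^1$ is $(1-p_0)/p_0\le1/3$, and $Vf\le f$. Hence
$$
\tilde f=p_0^{-1}\sum_{j\ge0}V^{2j}(f-Vf)
$$
converges in $L^1$, is nonnegative, and satisfies $p_0(I+V)\tilde f=f$. Integrating this identity gives $\int\tilde f=1$. The identity says that the channel with density $\tilde f$, together with $\tilde H_0=\delta_0$ and $\tilde H_k=\delta_{v_k}$, is compatible. Its effect vector is $v$. ∎

## S5 Proof of Theorem 5 (nearly Lipschitz stability)

Suppose the claim fails. Then there are $S_j\in\mathcal K$ and $\tilde S_j\in\mathcal S$ with $\|\tilde\tau_j\|\ge\kappa$ and
$$
\|\tilde\tau_j-\tau_j\|>j\rho_j^{1-\eta},\qquad \rho_j=\rho(P_{S_j},P_{\tilde S_j}). \tag{S.4}
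$$
Effect vectors are bounded by (4), so $\rho_j\to0$. Pass to a subsequence along which $S_j\to S^\circ\in\mathcal K$ and $\tilde H_j\to H^*$ weakly. By (4), the transforms of both sequences of class systems converge locally uniformly on $\mathbb C$. In particular $\tau(H^*)\ne0$.

The channel of $S^\circ$ does not carry $H^*$. So $H^*$ has a branch $(B,\mathcal D,\zeta^*)$ for which the complex measure
$$
\nu^\circ(dw)=\mathbf 1_B(p)\,\phi^\circ(\zeta^*(p),w)\,P_W^\circ(dw)
$$
is nonzero. Fix this branch, a radius $r>1$ with $\mathcal D\subset\{|z|\le r-1\}$, and $\gamma\in(0,1)$.

From now on $j$ is large and is suppressed. Let $\tilde\zeta(p)$ be the zero of $L_{\tilde H}(\cdot,p)$ in $\mathcal D$. Its derivatives on $B$ are bounded uniformly in $j$, and $|\tilde M_0|$ is bounded below on $\mathcal D$. The positive constants $c,C$ may change from line to line. They do not depend on $j$, or on the parameters $N,m,\bar r$ introduced below.

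*Step 1: the rival's moment restriction nearly holds.* We claim that for every box $A\subset B\times\mathbb R^d$,
$$
\big|\mathbb E_S[\mathbf 1_A(W)e^{\tilde\zeta(p)Y}]\big|\le\epsilon:=C\rho^{1-\gamma}. \tag{S.5}
$$
Under $\tilde S$ this expectation is zero by (3), so we may assume $\rho>0$.

Let $\psi(x)=e^{\tilde\zeta(p)y}$ for $x=(y,p)\in[-T,T]\times B$, and let $x^0$ be the lower corner of this box. The fundamental theorem of calculus, applied in each coordinate, gives
$$
\psi(x)=\sum_I\int\mathbf 1\{x_I\ge u_I\}\,\partial_I\psi(u_I,x^0_{-I})\,du_I .
$$
Here $I$ runs over subsets of the $K+1$ coordinates, and each integral is over the corresponding face of the box. The product of $\mathbf 1\{x_I\ge u_I\}$ with the indicator of $[-T,T]\times A$ is the indicator of a box. Therefore
$$
\Big|\int_{[-T,T]\times A}\psi\,d(P_S-P_{\tilde S})\Big|\le C\rho(1+T)^{K+1}e^{(r-1)T}\le C\rho e^{rT}.
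$$
By (4), the region $|y|>T$ contributes at most $2b(r+r/\gamma)^2e^{-rT/\gamma}$. Taking $T=\gamma r^{-1}\log(1/\rho)$ proves (S.5). In the finite case $Y$ is bounded, so a fixed $T$ gives (S.5) with $\epsilon=C\rho$.

*Step 2: the limiting systems are equivalent.* Put
$$
\nu(dw)=\mathbf 1_B(p)\,\phi(\tilde\zeta(p),w)\,P_W(dw),\qquad D(p)=L_H(\tilde\zeta(p),p).
$$
By (1), inequality (S.5) reads $|\int_AD\,d\nu|\le\epsilon$.

We have $\nu\to\nu^\circ$ in total variation. To see this, multiply $e^{zu}$ by a continuous, compactly supported cutoff in $u$. By (4), a wide enough cutoff changes all the measures by a uniformly small amount. The truncated integrands are uniformly bounded and converge $P_W^\circ$-almost everywhere, and $P_W\to P_W^\circ$ in total variation.

Also $D\to D^\circ:=L_{H^\circ}(\zeta^*(\cdot),\cdot)$ uniformly on $B$. Hence $\int_AD^\circ d\nu^\circ=0$ for all boxes, and the measure $D^\circ\nu^\circ$ is zero. Since $\nu^\circ\ne0$, Assumption 3 shows that $D^\circ$ vanishes on a set of positive Lebesgue measure. Lemma 1(b), applied to $H^*$, gives $H^\circ\sim H^*$.

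Let $\Gamma$ be the cross difference of $H$ and $\tilde H$. Put $s(x)=\sup_{|z|\le x}\|\Gamma(z)\|$ and $s=s(r)$. The equivalence just proved gives $s\to0$. By (S.2), (S.4) and Cauchy's estimate,
$$
0<\|\tilde\tau-\tau\|\le s. \tag{S.6}
$$
Moreover, (S.2) gives
$$
D(p)=\frac{p^\top\Gamma(\tilde\zeta(p))}{\tilde M_0(\tilde\zeta(p))}. \tag{S.7}
$$
Since $\|\Gamma\|$ and $\|\Gamma'\|$ are at most $s$ on $\mathcal D$, the function $D$ has Lipschitz constant at most $Cs$ on $B$.

*Step 3: removing the channel.* Choose a box $A_X\subset\mathbb R^d$ such that the measure $\nu^\circ(\cdot\times A_X)$ on $B$ is nonzero. Let $\omega^\circ$ be its Lebesgue density, and let $\omega$ be the density of $\nu(\cdot\times A_X)$. Then $\omega\to\omega^\circ$ in $L^1(B)$.

Partition $B$ into $N^K$ congruent cubes, and let $\bar\omega$ be the function obtained by averaging $\omega$ over each. For a cube $B'$ of the partition and any $p'\in B'$, (S.5) and the Lipschitz bound give
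$$
|D(p')|\,\Big|\int_{B'}\omega\Big|\le\epsilon+\frac{Cs}N\int_{B'}|\omega| .
$$
Averaging over $p'\in B'$ and summing over the cubes yields
$$
\int_B|\bar\omega|\,|D|\le N^K\epsilon+Cs/N. \tag{S.8}
$$

Averaging is a contraction on $L^1$, and the averages of the fixed function $\omega^\circ$ converge to it in $L^1$ as $N\to\infty$. Thus $\bar\omega$ is as close to $\omega^\circ\ne0$ as we wish once $j$ and $N$ are both large. So there are $N_0$ and $c>0$ such that, for all $N\ge N_0$ and all large $j$, we have $|\bar\omega|\ge c$ on a set of measure at least $2c$.

Apply Markov's inequality to (S.8) and use (S.7). We obtain a set $\mathcal E\subset B$ of measure at least $c$ on which
$$
|q^\top\Gamma(\tilde\zeta(p))|\le\delta:=C(N^K\epsilon+s/N). \tag{S.9}
$$

*Step 4: extrapolation.* The coordinates $(q,t)$ are bi-Lipschitz on $B$. By Fubini's theorem there is a set $\mathcal Q$ of values of $q$, of measure at least $c$, whose $t$-sections of $\mathcal E$ have length at least $c$.

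Fix $q\in\mathcal Q$ and an integer $m\ge1$. Choose $t_1<\dots<t_m$ in the section, with consecutive gaps at least $c/(2m)$. Let $z_1,\dots,z_m\in\mathcal D$ be the corresponding values of $\tilde\zeta$. We have $t_i=-\tilde R_q(z_i)$, and $\tilde R_q$ is uniformly Lipschitz on $\mathcal D$. Therefore
$$
|z_i-z_l|\ge c\,|i-l|/m .
$$

Let $f=q^\top\Gamma$, so that $|f(z_i)|\le\delta$ by (S.9). On $|z|\le r$, the Lagrange interpolant of $f$ at these nodes is bounded by
$$
\delta\sum_{i=1}^m\frac{(2rm/c)^{m-1}}{(i-1)!\,(m-i)!}=\delta\,\frac{(4rm/c)^{m-1}}{(m-1)!}\le C_0^m\delta
$$
for a constant $C_0\ge2$. For $\bar r\ge2r$, Hermite's formula writes the interpolation error as
$$
\frac1{2\pi i}\oint_{|u|=\bar r}\frac{f(u)}{u-z}\prod_{l=1}^m\frac{z-z_l}{u-z_l}\,du .
$$
On $|z|\le r$ its modulus is at most $2s(\bar r)\{2r/(\bar r-r)\}^m$.

It remains to pass from $q^\top\Gamma$ to $\Gamma$. For $v\in\mathbb C^K\setminus\{0\}$ and $\beta\le1/2$, the set $\{q:|q^\top v|\le\beta\|v\|\}$ has measure at most $C\beta$. Indeed, rescale $v$ so that an entry of largest modulus equals one. The affine function $\operatorname{Re}q^\top v$ then equals one at a vertex, so the set is empty or lies in a slab of width $O(\beta)$.

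Take $v=\Gamma(z)$ at a point of the disc $|z|\le r$ where $\|\Gamma(z)\|=s$. For a small fixed $\beta$, some $q\in\mathcal Q$ satisfies $|q^\top v|>\beta s$. Combining the bounds gives
$$
s\le C\Big[C_0^m\Big(N^K\epsilon+\frac sN\Big)+s(\bar r)\Big(\frac{2r}{\bar r-r}\Big)^m\Big] \tag{S.10}
$$
for all $m\ge1$, $N\ge N_0$ and $\bar r\ge2r$.

*Step 5: choice of parameters.* Fix $\bar r$ so large that $2r/(\bar r-r)\le C_0^{-2/\gamma}$. By (4), $s(\bar r)\le2b(\bar r)^2$. Take
$$
m=\Big\lceil\frac{\gamma\log(1/s)}{\log C_0}\Big\rceil,\qquad N=\lceil s^{-2\gamma}\rceil,
$$
which is allowed because $s\to0$. Then (S.10) becomes
$$
s\le C_\gamma\big(s^{-(2K+1)\gamma}\rho^{1-\gamma}+s^{1+\gamma}+s^2\big).
$$
The last two terms are $o(s)$, so $s^{1+(2K+1)\gamma}\le2C_\gamma\rho^{1-\gamma}$ for large $j$. Choose $\gamma$ at the outset so that $(1-\gamma)/\{1+(2K+1)\gamma\}\ge1-\eta$. By (S.6), $\|\tilde\tau-\tau\|\le C'\rho^{1-\eta}$, which contradicts (S.4).

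In the finite case, with $\eta=0$, the $\Gamma_k$ lie in a fixed finite-dimensional space of entire functions. Equivalence of norms gives $s(5r)\le Cs$. With $\bar r=5r$ and $\epsilon=C\rho$, (S.10) reads
$$
s\le C\{C_0^m(N^K\rho+s/N)+2^{-m}s\}.
$$
Fix $m$, and then $N$, so large that the terms in $s$ on the right sum to at most $s/2$. Then $s\le C'\rho$, again contradicting (S.4). ∎

## S6 Proof of Theorem 6 (coverage and rate)

Let $\rho_n=\rho(\mathbb P_n,P_S)$. Boxes pick out at most $(n+1)^{2(1+K+d)}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) therefore gives
$$
\mathbb P(\rho_n>e_n)\le8(n+1)^{2(1+K+d)}e^{-ne_n^2/32}=\alpha .
$$
Boxes also form a Donsker class (van der Vaart, 1998, Chapter 19), so $\rho_n=O_P(n^{-1/2})$.

(a) On the event $\{\rho_n\le e_n\}$, the true structure satisfies the constraint defining $\mathcal C_n(\mathcal M)$.

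(b) On the same event, each $S'\in\mathcal K$ satisfying the constraint has $\rho(P_{S'},P_S)\le2e_n$. Apply Theorem 5 with $S'$ as the member of $\mathcal K$ and the true structure as the rival. This gives $\|\tau(S')-\tau\|\le C(2e_n)^{1-\eta}$.

(c) The class $\{S\}$ is admissible. Since $\sqrt n\,e_n\to\infty$, the event $\{\rho_n\le e_n\}$ has probability tending to one, and on it $\tau\in\mathcal C_n(\mathcal S)$. For each fixed $\kappa>0$, Theorem 5 shows that every point of $\mathcal C_n(\mathcal S)$ then either has norm below $\kappa$ or lies within $C_\kappa e_n^{1/2}$ of $\tau$. Hence $\hat\kappa\to\|\tau\|/2$ in probability.

If $\tau\neq0$, then $\|\tau\|/2\le\hat\kappa\le\|\tau\|$ with probability tending to one. The true structure is then feasible in the minimization, so $\rho(P_S,P_{\hat S})\le2\rho_n+1/n$. Theorem 5 with $\kappa=\|\tau\|/2$ gives both stated rates.

If $\tau=0$, the definition of $\hat\kappa$ shows that some feasible structure lies within $e_n$ of $\mathbb P_n$ whenever $\rho_n\le e_n$. So $\rho(P_S,P_{\hat S})\le2e_n+1/n$. By Theorem 5, $\|\hat\tau\|\le\max\{\kappa,C_\kappa e_n^{1/2}\}$ for every $\kappa>0$. Thus $\hat\tau\to0$ in probability. ∎

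## S7 Proof of Proposition 7 (zero information)

Here $p=p_1$ and $t=(1-p)/p$. Fix a decreasing sequence of sets of scores whose probabilities are positive and tend to zero. Let $a(x)$ be bounded with mean zero under $H_1$. Let $c(u,p)$ be bounded, have mean zero under $F_p$ for each $p$, and vanish when $p$ is in one of the chosen sets. The pairs $(a,c)$ form a linear space.

Consider the paths $(1+\vartheta a)\,dH_1$ and $(1+\vartheta c)\,dF_p$ for small $|\vartheta|$. Their channels are Gaussian with positive probability, so they are non-mimicking by Proposition 3(a). At $\vartheta=0$, the likelihood score for $(Y,p)$ is $\mathbb E[g_1a(\xi)+c(U,p)\mid Y,p]$, and the derivative of $\tau$ is $\int xa\,dH_1$.

Suppose the Cramér–Rao bounds of these paths are bounded. The derivative of $\tau$ is then a bounded linear functional of the likelihood score. By the Riesz theorem there is $\psi(Y,p)\in L^2$, in the closed span of these scores, with
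$$
\mathbb E\big[\psi\,\{g_1a(\xi)+c(U,p)\}\big]=\int xa\,dH_1\quad\text{for all }(a,c). \tag{S.11}
$$
Every likelihood score has conditional mean zero given $p$, so $\mathbb E[\psi\mid p]=0$.

Let $\varphi$ be the standard normal density and put $\Psi_p(x)=\int\psi(y,p)\varphi(y-x)\,dy$. The density of $Y$ given $p$ is at least a constant multiple of the $N(0,2)$ density. By the Cauchy–Schwarz inequality, $\mathbb E|\Psi_p(x)|<\infty$ for every $x$.

Taking $a=0$ in (S.11) shows that $\mathbb E[\psi\mid U,p]$ is a function of $p$, and hence is zero. Taking $c=0$ gives a second identity. For some constant $c_0$ the two identities read, almost everywhere,
$$
(1-p)\Psi_p(x)+p\Psi_p(x+\tau)=0,\qquad \mathbb E[p\Psi_p(x)]=x+c_0 .
$$
Choose $x$ so that both hold at every point $x+j\tau$, $j\ge0$, the first for almost every $p$. Then $\Psi_p(x+j\tau)=(-t)^j\Psi_p(x)$, and so
$$
\mathbb E[p\Psi_p(x)(-t)^j]=x+j\tau+c_0\qquad(j\ge0). \tag{S.12}
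$$
Second differences in $j$ give $\mathbb E[p\Psi_p(x)(1+t)^2t^j]=0$ for all $j\ge0$. The variable $t$ is bounded and determines $p$, so the Weierstrass theorem forces $\Psi_p(x)=0$ almost surely. The left side of (S.12) is then zero for every $j$, which is impossible since $\tau\ne0$. ∎

## S8 Proof of Theorem 8 (identification without conditional calibration)

We use Borel's theorem (Lang, 1987, Chapter VII): if $f_1,\dots,f_N$ are entire and no difference $f_i-f_l$ with $i\ne l$ is constant, then $e^{f_1},\dots,e^{f_N}$ are linearly independent over $\mathbb C$.

Let $(H,F,\theta)$ and $(\tilde H,\tilde F,\tilde\theta)$ belong to the model and generate the same law of $(Y,W)$ and the same $\Pi$. As in Section 2, all transforms are entire. As in Section S3, $\phi$ and $\tilde\phi$ have no zeros. So $\phi(\cdot,w)/\tilde\phi(\cdot,w)=e^{\ell_w}$, where $\ell_w$ is entire, vanishes at the origin, and has real Taylor coefficients. With $M=(M_0,\dots,M_K)^\top$, the factorization gives
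$$
\tilde\theta(W)^\top\tilde M=e^{\ell_W}\,\theta(W)^\top M\quad\text{almost surely.} \tag{S.13}
$$

We show that $\ell_W$ is almost surely one fixed function. Draw independent copies $W_1,\dots,W_{2K+2}$, and form the square matrix with rows
$$
\big(e^{\ell_{W_i}(z)}\theta(W_i)^\top,\ \tilde\theta(W_i)^\top\big).
$$
By (S.13) it annihilates the vector $(M(z),-\tilde M(z))$, which is nonzero for real $z$. Its determinant is entire and therefore vanishes identically. Laplace expansion along the first $K+1$ columns gives
$$
\sum_{|I|=K+1}\pm\det[\theta(W_i)]_{i\in I}\,\det[\tilde\theta(W_i)]_{i\notin I}\,\exp\Big(\sum_{i\in I}\ell_{W_i}\Big)\equiv0. \tag{S.14}
$$
Both $\theta(W)$ and $\tilde\theta(W)$ have densities, so almost surely every coefficient in (S.14) is nonzero.

Suppose some Taylor coefficient of $\ell_W$ is not almost surely constant. There is then a threshold such that, with positive probability, this coefficient is at most the threshold for $i\le K+1$ and exceeds it for all other $i$. On that event, the corresponding coefficient of $\sum_{i\in I}\ell_{W_i}$ is strictly smaller for $I_0=\{1,\dots,K+1\}$ than for any other $I$.

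So the exponent indexed by $I_0$ differs from all the others. All exponents vanish at the origin, so distinct exponents have nonconstant differences. Grouping equal exponents in (S.14) and applying Borel's theorem shows that the coefficient indexed by $I_0$ is zero. This is a contradiction.

Hence $\ell_W=\ell$ almost surely, for a fixed function $\ell$. Multiply (S.13) by $h(W)$ and take expectations. Since $\mathbb E[h\theta^\top]=\mathbb E[h\tilde\theta^\top]=\Pi$, we get $\Pi\tilde M=e^\ell\,\Pi M$. As $\Pi$ is nonsingular, $\tilde M=e^\ell M$. Thus $\tilde H\sim H$ and $\tau(\tilde H)=\tau(H)$.

Finally, (S.13) now reads $\{\tilde\theta(W)-\theta(W)\}^\top M\equiv0$. If the $H_k$ are linearly independent, so are their transforms, and $\tilde\theta(W)=\theta(W)$ almost surely. ∎
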